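# A Short Proof of the Loss Gradient Theorem for Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured predictor outputs the label of highest score and is judged by a task loss. McAllester, Hazan and Keshet showed that the gradient of the expected task loss is a limit of feature differences between loss-adjusted and ordinary inference. They proved this for two labels by comparing integrals near the decision boundary. Later proofs either extend that calculation or differentiate an expected maximum twice. We give a short proof for any finite label set. It uses the chain rule and one observation: if lowering the score of label $i$ makes $j$ the winner, then raising the score of $j$ by the same amount unseats $i$. For two labels our general position assumption is weaker than the one used in the original proof. For more labels we derive it from density conditions.

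## 1 Introduction

Many prediction systems produce an output by maximizing a score. Let $\mathcal X$ be a set of inputs, $\mathcal Y=\{1,\dots,K\}$ a set of labels, and $\phi:\mathcal X\times\mathcal Y\to\mathbb R^d$ a feature map. A parameter vector $w$ defines the predictor

$$y_w(x)=\operatorname*{argmax}_{k\in\mathcal Y}\; w^\top\phi(x,k). \tag{1}$$

Training seeks to minimize $\mathbb E[L(y,y_w(x))]$, where $L$ is a loss function on $\mathcal Y\times\mathcal Y$ and $(x,y)$ is drawn from the data distribution. Throughout, the features have finite expectation and ties go to the smallest label.

The loss on a single example is piecewise constant in $w$, so one cannot differentiate inside the expectation. McAllester, Hazan and Keshet [7] found that the gradient can still be obtained by running inference a second time, with the score adjusted by the loss:

$$y_{\rm direct}=\operatorname*{argmax}_{k\in\mathcal Y}\; w^\top\phi(x,k)+\epsilon L(y,k). \tag{2}$$

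Their loss gradient theorem says that the expected difference between the two feature vectors, divided by $\epsilon$, tends to the gradient.

The contribution of this paper is a simpler proof. Moving $w$ adds one vector to the list of scores, and loss adjustment adds another. The two sides of the theorem pair these vectors with the same matrix in opposite orders. That matrix is symmetric because one event is contained in another.

## 2 Earlier Proof Methods

The proof in [7] treats two labels. It identifies four regions in which a prediction changes, and evaluates their contributions by a lemma on integrals over thin strips. We borrow its idea of conditioning on the two perturbations. Song et al. [9] extend the calculation to finite label sets and nonlinear scores, using further lemmas on integrals over shrinking domains.

The simplest earlier argument we know is that of Lorberbom et al. [6]. They consider the expected maximum $G(w,\epsilon)$ of the adjusted score. They prove that $G$ is smooth, identify its two first derivatives by differentiating through the maximum, and apply the equality of mixed partial derivatives. Smoothness comes from Gumbel noise added to the scores, so their result concerns a randomized predictor. Cohen Indelman and Hazan [3] apply this argument to (1), assuming unique maximizers. Almost sure uniqueness gives the first derivatives of $G$, but Example 2 below shows that it does not give the second derivatives.

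A complete proof along those lines must therefore differentiate through the maximum, differentiate the resulting expectations, and justify exchanging the order. Our proof keeps only the middle step and replaces the other two by Lemma 1.

The statement of Lemma 1 is classical in discrete choice theory, where it is called Slutsky symmetry [4]. It is usually proved by differentiating integrals of a joint density, or from the Hessian of the expected maximum [1, 8]. We have not found the proof given here in the literature, although it is elementary enough to be folklore. Domke [5] used a symmetric Jacobian to obtain loss gradients from two runs of marginal inference.

## 3 The Loss Gradient Theorem

**Theorem 1** (McAllester, Hazan and Keshet). *Let $\mathcal Y$ be finite and let $w$ be in general position, in the sense given below. Then both sides of the following equation exist, and*

$$\nabla_w\mathbb E[L(y,y_w(x))]=\lim_{\epsilon\to0}\frac1\epsilon\,\mathbb E\big[\phi(x,y_{\rm direct})-\phi(x,y_w(x))\big]. \tag{3}$$

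As in [7], the gradient is the vector whose inner products give all the directional derivatives. The limit is two-sided, so it covers both the away-from-worse and the toward-better update.

For $z\in\mathbb R^K$ let $\hat y(z)=\operatorname{argmax}_k z_k$, which we call the winner, and let $\|z\|=\max_k|z_k|$. Fix a direction $v\in\mathbb R^d$ and define three random vectors in $\mathbb R^K$:

$$s_k=w^\top\phi(x,k),\qquad a_k=L(y,k)-L(y,1),\qquad b_k=v^\top\big(\phi(x,k)-\phi(x,1)\big).$$

Then $y_{w+\epsilon v}(x)=\hat y(s+\epsilon b)$ and $y_{\rm direct}=\hat y(s+\epsilon a)$. The theorem thus asserts that for every $v$,

$$\lim_{\epsilon\to0}D_\epsilon(a,b)=\lim_{\epsilon\to0}D_\epsilon(b,a),\qquad\text{where}\quad D_\epsilon(a,b)=\frac1\epsilon\,\mathbb E\big[a_{\hat y(s+\epsilon b)}-a_{\hat y(s)}\big]. \tag{4}$$

Let $\xi$ be a random variable that determines $a$ and $b$, for instance $\xi=(a,b)$. The conditional distribution of $s$ given $\xi$ defines a function $p:\mathbb R^K\to\mathbb R^K$ by

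$$p_i(u)=\mathbb P\big(\hat y(s+u)=i\mid\xi\big). \tag{5}$$

Apart from ties, $p_i(u)$ is the conditional distribution function of the margins $(s_j-s_i)_{j\ne i}$, evaluated at $(u_i-u_j)_{j\neq i}$. Call $v$ *regular* if $\xi$ can be chosen so that, almost surely, $p$ is differentiable at $0$ and

$$\|p(u)-p(0)\|\le C\|u\|\ \text{ for all }u,\qquad\text{where } C=C(\xi)\text{ and }\ \mathbb E\big[C\|a\|\|b\|\big]<\infty. \tag{6}$$

We say that $w\neq0$ is in *general position* if every nonzero $v\perp w$ is regular. Section 3.1 shows that the assumption in [7] implies this.

*Proof of Theorem 1.* Let $v$ be regular, and let $J$ be the Jacobian of $p$ at $0$. Conditioning on $\xi$ and applying the chain rule gives

$$
\begin{aligned}
D_\epsilon(a,b)&=\mathbb E\left[a^\top\,\frac{p(\epsilon b)-p(0)}{\epsilon}\right]\longrightarrow\mathbb E\big[a^\top Jb\big],\\
D_\epsilon(b,a)&=\mathbb E\left[b^\top\,\frac{p(\epsilon a)-p(0)}{\epsilon}\right]\longrightarrow\mathbb E\big[b^\top Ja\big].
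\end{aligned}\tag{7}
$$

The limits pass inside the expectations because both integrands are dominated by $KC\|a\|\|b\|$. So (4) follows from the next lemma.

**Lemma 1.** *The matrix $J$ is symmetric.*

*Proof.* Fix $i\ne j$ and $t>0$, and write $e_i,e_j$ for the coordinate vectors. Suppose that lowering $s_i$ by $t$ turns $j$ from a loser into the winner. Only $s_i$ moved, so the previous winner was $i$. Raising $s_j$ by $t$ has the same effect on $s_j-s_i$, so it turns $i$ from the winner into a loser. Since lowering $s_i$ never hurts $j$, and raising $s_j$ never helps $i$, this inclusion of events reads

$$p_j(-te_i)-p_j(0)\;\le\;p_i(0)-p_i(te_j).$$

Divide by $t$ and let $t\to0$ to get $-J_{ji}\le-J_{ij}$. Exchanging $i$ and $j$ gives the reverse inequality. $\square$

This proves (4) for $v\perp w$, the case $v=0$ being trivial. Adding $cw$ to $v$ changes neither limit. On the left this is because $y_{w+\epsilon(v+cw)}=y_{w+\epsilon v/(1+c\epsilon)}$ for small $\epsilon$. On the right we add $c\,\mathbb E[(s_{y_{\rm direct}}-s_{y_w(x)})/\epsilon]$, and the definitions of the two labels give

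$$|s_{y_{\rm direct}}-s_{y_w(x)}|\le2|\epsilon|\,\|a\|.$$

The integrand is therefore bounded. For each $(x,y)$ it vanishes once $\epsilon$ is small, because there are only finitely many scores. Hence the added term tends to zero, and the theorem is proved. $\blacksquare$

### 3.1 The General Position Assumption

For two labels, the proof in [7] assumes that the margin $s_2-s_1$ has a bounded continuous conditional density $f$ given $(a_2,b_2)$. Take $\xi=(a_2,b_2)$. Then

$$p_1(u)=1-p_2(u)=\int_{-\infty}^{u_1-u_2}f(z\mid\xi)\,dz,$$

so $v$ is regular with $C=2\sup f$. Our assumption is weaker, since it asks this distribution function for a derivative at only one point.

For more labels [7] gives no formal definition. There are two natural ways to extend its density assumption, jointly or one pair at a time. Either is sufficient.

**Proposition 1.** *A vector $w\ne0$ is in general position under either of the following conditions.*

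*(i) Given $y$, the differences $\phi(x,k)-\phi(x,1)$, $k\ge2$, have a continuous joint density that decays exponentially. Examples are nondegenerate Gaussians and continuous densities of compact support.*

*(ii) For each nonzero $v\perp w$, each margin $s_j-s_i$ has a bounded continuous conditional density given $(a,b)$ and given whether $i,j$ are the two best labels. Moreover, given $(a,b)$, the probability that three labels score within $t$ of the maximum is $o(t)$.*

*Proof.* (i) Let $\theta$ collect the components of the feature differences orthogonal to $w$, and take $\xi=(y,\theta)$. Fix $y$ and $i$, and let $m=(s_j-s_i)_{j\neq i}$. The pair $(m,\theta)$ is an invertible linear image of the feature differences, so its density $q(m,\theta)$ is continuous and decays exponentially. With $q(\theta)$ denoting the marginal density,

$$p_i(u)=\frac1{q(\theta)}\int_{\{m_j\le u_i-u_j\ \forall j\neq i\}}q(m,\theta)\,dm.$$

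By the fundamental theorem of calculus and dominated convergence, the integral has continuous partial derivatives in its upper limits. They are bounded by $c\,e^{-\|\theta\|/c}$ for some constant $c$. So $p$ is differentiable, and we may take $C$ to be a multiple of $e^{-\|\theta\|/c}/q(\theta)$. The factor $q(\theta)$ cancels in the expectation in (6), which is therefore finite.

(ii) Take $\xi=(a,b)$. Let $F_{ij}(z)$ be the conditional probability that $i,j$ are the two best labels and $s_j-s_i\le z$. This function is differentiable. The winner of $s+u$ is one of the two best labels of $s$ unless three labels score within $2\|u\|$ of the maximum. Hence

$$p_i(u)=\sum_{j\ne i}F_{ij}(u_i-u_j)+o(\|u\|),$$

with no error at $u=0$, and $p$ is differentiable at $0$. The winner changes only if some margin lies in $[-2\|u\|,2\|u\|]$. The margin densities are bounded, so (6) holds with a constant $C$, as in [2, Proposition 1]. $\square$

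It is remarked in [7], without proof, that a bounded density for each feature vector is enough. Taken literally this is false, and the next two examples show why some further assumption is needed. In both, $w=(1,0)$ and the reference label is always $1$.

**Example 1** (a jump in the density). Take two labels and the 0-1 loss. Let $\phi(x,1)$ and $\phi(x,2)-\phi(x,1)$ be independent and uniform on $[0,1]^2$. Both feature vectors have bounded densities. The expected loss at $(1,t)$ is $1$ for $t\ge0$ and $1+t/2$ for $-1\le t\le0$, so it has no gradient at $w$.

**Example 2** (three-way ties). Let $x$ be standard Gaussian in $\mathbb R^2$. Give three labels the features $x$, $2x+(0,1)$ and $3x$, and the losses $0$, $1$ and $0$. For $v\perp w$ every margin is Gaussian and independent of $(a,b)$. The maximizer in (2) is almost surely unique for each $\epsilon$ and each nonzero parameter vector. However, at $(1,t)$ label $2$ wins exactly when $-t<x_1+tx_2\le t$. The expected loss is $0$ for $t\le0$ and $\sqrt{2/\pi}\,t+o(t)$ for $t>0$, so again there is no gradient.

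## 4 Extensions: Approximate Inference, Latent Structure and Submanifolds

The reference label enters the proof only through the bounded vector $a$. We may therefore maximize over any finite set, with general position defined for that set. The vertices of a relaxed polytope give the approximate inference version in [7], and pairs of a label and a hidden value give the latent structure version. If independent Gumbel noise is added to the scores, then $\xi=(x,y)$ makes $p$ a softmax. Every direction is then regular, and we recover the linear case of [6].

It is also suggested in [7] that the features may lie on a submanifold. There $b$ may determine the scores, so that no randomness survives the conditioning. Rounding $b$ first removes this obstacle. The result below, which is not needed for Theorem 1, makes the suggestion precise. In it one may take $x$ to be the list of feature vectors itself.

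**Theorem 2.** *Let $\mathcal X$ be a $C^1$ submanifold of a Euclidean space, without boundary, and let $\phi$ be $C^1$ in $x$. Suppose that, given $y$, the input has a continuous compactly supported density on $\mathcal X$. For all $i\ne j$, suppose that the derivative of $s_j-s_i$ along $\mathcal X$ does not vanish on $H_{ij}=\{s_i=s_j\}$, and that at almost every point of this hypersurface no third label has the score $s_i$. Then (3) holds.*

*Proof.* Fix $v$, and let $S$ be the support of $x$. For each pair $i\neq j$, cover $H_{ij}\cap S$ by finitely many open boxes with coordinates $(z,\omega)$, where $z=s_j-s_i$. Choose each box to be relatively compact in its chart. On the rest of $S$ this margin is bounded away from zero. Inside a box the density is bounded, and $z+\epsilon(b_j-b_i)$ has $z$-derivative at least $1/2$ for small $\epsilon$. So there is a constant $M$ such that, for all small $|\epsilon|$ and $r>0$,

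$$\mathbb P\big(|s_j-s_i+\epsilon(b_j-b_i)|\le r\big)\le Mr. \tag{8}$$

Next let $g$ be any continuous density supported in $S$. We claim that

$$F(t)=\int_{\mathcal X} g\prod_{k\ne i}\mathbf 1\{s_k-s_i\le t_k\}$$

is differentiable at $0$. Let $t'$ be $t$ with $t_j$ replaced by $0$. For small $t$, a partition of unity writes $F(t)-F(t')$ as a finite sum of terms

$$\int_0^{t_j}\!\!\int\tilde g(z,\omega)\prod_{k\ne i,j}\mathbf 1\{(s_k-s_i)(z,\omega)\le t_k\}\,d\omega\,dz,$$

with $\tilde g$ continuous and compactly supported. For almost every $\omega$ we have $(s_k-s_i)(0,\omega)\ne0$. The inner integral thus converges as $(z,t)\to0$, by dominated convergence. Hence $F(t)-F(t')=c_jt_j+o(\|t\|)$ for a constant $c_j$. Setting the coordinates of $t$ to zero one at a time proves the claim.

Now fix $\delta\in(0,1)$ and put $\tilde b_k=\delta\lfloor b_k/\delta+U_k\rfloor$, where the $U_k$ are uniform on $[0,1)$ and independent of each other and of the data. Then $\|\tilde b-b\|\le\delta$, and the probability of each value of $\tilde b$ is continuous in $x$. The variable $\xi=(y,\tilde b)$ takes finitely many values, and given each of them $x$ has a continuous density supported in $S$.

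For small $u$, ties in $s+u$ have probability zero, so the claim shows that $p$ is differentiable at $0$. Being bounded, $p$ then satisfies (6) with a constant $C$. By (7) and Lemma 1, $D_\epsilon(a,\tilde b)$ and $D_\epsilon(\tilde b,a)$ have a common limit $\lambda_\delta$.

It remains to bound the rounding error. With $A=\sup\|a\|$ we have

$$
\begin{aligned}
|D_\epsilon(a,b)-D_\epsilon(a,\tilde b)|&\le\frac{2A}{|\epsilon|}\,\mathbb P\big(\hat y(s+\epsilon b)\ne\hat y(s+\epsilon\tilde b)\big),\\
|D_\epsilon(b,a)-D_\epsilon(\tilde b,a)|&\le\frac{2\delta}{|\epsilon|}\,\mathbb P\big(\hat y(s+\epsilon a)\ne\hat y(s)\big).
\end{aligned}
$$

The first event requires a margin of $s+\epsilon b$ of size at most $2\delta|\epsilon|$. The second requires a margin of $s$ of size at most $2A|\epsilon|$. By (8), both errors are at most $4K^2AM\delta$ for small $\epsilon$. The upper and lower limits of $D_\epsilon(a,b)$ and $D_\epsilon(b,a)$ thus all lie within $4K^2AM\delta$ of $\lambda_\delta$. Since $\delta$ is arbitrary they coincide, which is (4). $\square$

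## 5 Open Problems and Discussion

The loss gradient theorem expresses a reciprocity between labels. To first order, raising the score of $j$ costs $i$ as much probability as raising the score of $i$ costs $j$. One half of this equality comes from an inequality that holds for every distribution and every step size. The other half comes from exchanging the labels. Lemma 1 therefore needs no formula for the derivatives and no analysis of the places where several decision boundaries meet.

We have treated linear scores, as in [7], and have not reproved the nonlinear theorems of [6, 9]. Also, each of our examples exhibits a failure at one particular $w$. We have not determined whether bounded feature densities alone imply (3) for almost every $w$.
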